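# Pointwise Accuracy of Restricted Least Squares Regression for Every Design

Claude

*Autonomous unpublished manuscript*

Consider the weighted least squares fit to $n$ observations on a line, subject to upper or lower bounds on its $k$th divided differences. Isotonic, concave, and $k$-convex regression are special cases. For sub-Gaussian errors of scale $\sigma$, we show that with high probability the error in every fitted value is at most twice the local modulus of continuity at radius $C\sigma\sqrt{k\log n}$, where $C$ is an absolute constant. The same holds for consecutive divided differences of order at most $k$. Error is measured from the projection of the mean, and nothing is assumed about the spacing, the weights, or the mean. If the errors are normal and the mean obeys the restrictions, least squares is therefore within a factor of order $\sqrt{k\log n}$ of the two-point lower bound at every point. A related inequality holds for convex penalties.

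KEY WORDS: Concave regression; Divided differences; Irregular design; Local modulus of continuity; Total positivity; Trend filtering.

## 1. INTRODUCTION

Dykstra (1983) showed how to compute a restricted least squares fit by treating the restrictions one at a time. His first example was the concave regression of Hildreth (1954), with arbitrary design points and weights, and he remarked on the lack of a closed form for it. This lack matters for inference as well as for computation. In isotonic regression the max-min formula (Barlow et al. 1972) controls each fitted value for any design, and it leads to local optimality results (Cator 2011). We ask how accurate an individual fitted value is under concavity and restrictions of higher order, in the generality in which Dykstra posed the problem.

For concave regression, pointwise or uniform rates were obtained by Mammen (1991), Groeneboom, Jongbloed, and Wellner (2001), Dümbgen, Freitag, and Jongbloed (2004), Chen and Wellner (2016), and Ghosal and Sen (2017). These results are asymptotic, and they assume a regular design and a specified behavior of the mean. The finite-sample bounds of Guntuboyina and Sen (2015) and Bellec (2018) concern the total squared error; Bellec allows arbitrary designs. Cai and Low (2015) introduced a benchmark for estimating an individual convex function at a point and attained it with a specially constructed estimator.

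Less is known for order $k\ge3$. The local theory of Balabdaoui and Wellner (2007) for $k$-monotone densities rested on spline conjectures that were disproved by Balabdaoui, Foucart, and Wellner (2013). Chatterjee (2024) describes a similar difficulty for trend filtering.

We show that ordinary restricted least squares attains the local benchmark up to a factor of order $\sqrt{k\log n}$ for all orders, designs, and weights. For fixed $k$ the logarithm is necessary in the simultaneous version of the result. We do not determine whether it is needed at a single point, so the log-free results for regular concave regression are not superseded. Our restrictions are imposed at the design points, and we do not treat density estimation.

## 2. NOTATION AND BACKGROUND MATERIAL

Fix design points $y_1<\cdots<y_n$, weights $w_i>0$, and an integer $1\le k<n$. Write
$$(x,v)=\sum_{i=1}^n x_iv_iw_i,\qquad \|x\|=(x,x)^{1/2}.$$
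For $j=1,\dots,n$, let $(Dx)_j$ be the divided difference of $x$ on $y_j,\dots,y_{\min(j+k,n)}$. The first $n-k$ of these have order $k$. The others are the differences of lower order at the right endpoint. The matrix $D$ is triangular and invertible.

Given nonempty closed intervals $I_j$, possibly unbounded, put
$$K=\{x:\ (Dx)_j\in I_j,\ j=1,\dots,n\}. \tag{2.1}$$
For concave regression, $k=2$, $I_j=(-\infty,0]$ for $j\le n-2$, and $I_{n-1}=I_n=\mathbb R$. Changing $I_{n-1}$ to $[0,\infty)$ makes the fit nondecreasing as well. The cones of $k$-convex and $k$-monotone sequences also have the form (2.1).

More generally, let $\phi_1,\dots,\phi_n$ be closed proper convex functions on $\mathbb R$, and let $P(g)$ solve
$$\underset{x}{\text{Minimize}}\ \ \tfrac12\|g-x\|^2+\sum_{j=1}^n\phi_j((Dx)_j). \tag{2.2}$$
If $\phi_j$ is zero on $I_j$ and infinite elsewhere, $P$ is the projection onto $K$. Multiples of the absolute value give trend filtering (Tibshirani 2014).

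We observe $g=f+z$, where $f$ is fixed and
$$E\exp\{(v,z)\}\le\exp(\sigma^2\|v\|^2/2)\quad\text{for all }v. \tag{2.3}$$
This holds for independent $N(0,\sigma^2/w_i)$ errors. It also holds, with $\sigma=1/2$, for independent binomial proportions weighted by their sample sizes.

Call a vector $\ell$ *local* if it vanishes outside $k+1$ consecutive indices. Each coordinate $x_i$, and each consecutive divided difference of order at most $k$, equals $(\ell,x)$ for a local $\ell$.

When $P$ is the projection onto $K$, put $f^*=P(f)$ and $g^*=P(g)$, and define
$$\omega_\pm(\rho)=\max\{\pm(\ell,x-f^*):\ x\in K,\ \|x-f^*\|\le\rho\},\qquad \omega=\max(\omega_+,\omega_-).$$
This is the modulus of continuity of Donoho and Liu (1991), localized as in Cai and Low (2015). Convexity of $K$ gives
$$\omega_\pm(t\rho)\le t\,\omega_\pm(\rho)\qquad(t\ge1). \tag{2.4}$$

The modulus limits the accuracy of every estimator. Suppose that $f\in K$ and that the errors are independent $N(0,\sigma^2/w_i)$. Let $f'\in K$ attain $\omega(\sigma)$. The two error probabilities of any test of $f$ against $f'$ average at least $\Phi(-1/2)>.3$. Hence, under $f$ or under $f'$, any estimator of $(\ell,\cdot)$ errs by at least $\omega(\sigma)/2$ with probability greater than $.3$.

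## 3. THE GENERAL INEQUALITY

Our basic result is deterministic. It compares the effect of noise with the effect of shifting the mean in the direction $\ell$.

**Theorem 3.1.** Let $P$ be defined by (2.2). Let $f\in\mathbb R^n$, let $\ell$ be local, and let $\lambda,R>0$. There is a set $V$ of at most $2000n^4$ unit vectors, depending on these objects, such that
$$(\ell,P(f+z))\le(\ell,P(f+\lambda\ell))+\frac{C_0kR^2}{\lambda} \tag{3.1}$$
for every $z$ with $\max_{v\in V}|(v,z)|\le R$. Here $C_0$ is an absolute constant.

The proof is given in the Appendix. It yields $C_0=3\cdot10^{13}$, which we have not tried to reduce.

For $u>0$ put
$$R^2=32\sigma^2(\log n+u),\qquad \rho_u^2=C_0kR^2. \tag{3.2}$$
Under (2.3), the condition on $z$ fails with probability at most $4000n^4\exp(-R^2/2\sigma^2)\le e^{-u}$.

**Theorem 3.2.** Let $K$ have the form (2.1), let $f$ be arbitrary, and assume (2.3). For every local $\ell$ and every $u>0$, with probability at least $1-2e^{-u}$,
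$$-2\omega_-(\rho_u)\le(\ell,g^*-f^*)\le2\omega_+(\rho_u). \tag{3.3}$$
Moreover, for an absolute constant $C$,
$$E(\ell,g^*-f^*)^2\le Ck(\log n)\,\omega(\sigma)^2. \tag{3.4}$$

*Proof.* Write $\rho=\rho_u$. If $\omega_+(\rho)=0$, the upper bound follows from (2.4). Otherwise take $0<\lambda\le\rho^2/\omega_+(\rho)$ and put $d=P(f+\lambda\ell)-f^*$. Projections are firmly nonexpansive, so $\|d\|^2\le\lambda(\ell,d)$.

If $\|d\|>\rho$, then (2.4) gives $\|d\|^2\le\lambda\omega_+(\rho)\|d\|/\rho\le\rho\|d\|$, a contradiction. Thus
$$(\ell,P(f+\lambda\ell)-f^*)\le\omega_+(\rho)\quad\text{for }0<\lambda\le\rho^2/\omega_+(\rho). \tag{3.5}$$
Using the largest such $\lambda$ in (3.1) proves the upper bound in (3.3). Replacing $\ell$ by $-\ell$ proves the lower bound. Finally, $\omega(\rho_u)\le(\rho_u/\sigma)\omega(\sigma)$, and integration over $u$ gives (3.4). ∎

By the two-point argument of Section 2, (3.4) is within a factor of order $k\log n$ of the local benchmark for squared error. A union bound over at most $n^2$ functionals gives a simultaneous version.

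**Corollary 3.3.** Under the assumptions of Theorem 3.2, take $u=4\log n$. With probability at least $1-2n^{-2}$, (3.3) holds at once for all fitted values and all consecutive divided differences of order at most $k$, each with its own modulus.

For fixed $k$, the order $\sigma\sqrt{\log n}$ of the radius in this corollary cannot be lowered. Take unit weights, normal errors, and $f$ far inside the $k$-convex cone. Then $g^*=g$ with high probability, and each coordinate has $\omega(\rho)=\rho$ at the relevant radii. The largest error is about $\sigma\sqrt{2\log n}$.

## 4. EXAMPLES AND APPLICATIONS

### 4.1 Concave and Higher-Order Restrictions

Let $K=\{x:(Dx)_j\ge0,\ j\le n-k\}$, let $f\in K$, and let $(\ell,x)=x_i$. Concavity is the case $k=2$ with signs reversed.

Suppose that the window $[y_i-h,y_i+h]$ contains sets $G_0,\dots,G_k$ of design points, with $G_0$ to the left of $y_i$ and the others to the right. Suppose that each set has total weight at least $M$, and that different sets are at distance at least $ch$. Let $a$ be the error of the best uniform approximation of $f$, on the design points of the window, by a polynomial of degree less than $k$. Then
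$$\omega(\rho)\le a+kc^{1-k}\left(a+\rho/\sqrt M\right). \tag{4.1}$$

To see this, subtract the polynomial, and take $x\in K$ with $\|x-f\|\le\rho$. Each $G_t$ contains a point at which $|x|\le a+\rho/\sqrt M$. Interpolate $x$ at the chosen points of $G_0,\dots,G_{k-1}$, and again at those of $G_1,\dots,G_k$. Every $k$th divided difference is an average of consecutive ones and so is nonnegative. The two interpolation errors at $y_i$ therefore have opposite signs, and $x_i$ lies between the interpolants. Each Lagrange coefficient is at most $c^{1-k}$ in absolute value, which proves (4.1).

For example, take unit weights, $0<s\le k$, and $h=(\log n/n)^{1/(2s+1)}$. If $k$ and $c$ are fixed, $M$ is of order $nh$, and $a=O(h^s)$, then
$$g_i^*-f_i=O_P\big((\log n/n)^{s/(2s+1)}\big).$$
No condition is needed on the design outside the window.

### 4.2 Bounded Derivatives

Let $I_j=[-L,L]$ for $j\le n-k$, and let $f\in K$. The $k$th divided differences of $x-f$ are at most $2L$ in absolute value for $x\in K$. A single interpolation now gives
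$$\omega(\rho)\le kc^{1-k}\rho/\sqrt M+2Lh^k.$$
Only $k$ sets $G_t$ are required, and they may lie on either side of $y_i$. For fixed $k$, unit weights, and an equally spaced design on $[0,1]$, Corollary 3.3 thus gives the rate $(\log n/n)^{k/(2k+1)}$ uniformly over the design, endpoints included.

### 4.3 Confidence Limits

Suppose that $\sigma$ is known, write $\rho=\rho_u$, and put
$$U_\lambda=(\ell,P(g+\lambda\ell))+\rho^2/\lambda.$$
Theorem 3.1, applied to the mean $f+\lambda\ell$ and the vector $-\ell$, shows that $(\ell,f^*)\le U_\lambda$ with probability at least $1-e^{-u}$. The minimum of $U_\lambda$ over $m$ fixed values of $\lambda$ is therefore an upper confidence limit of level at least $1-me^{-u}$, for every $f$.

Suppose that one of these values lies between one quarter and one half of $\rho^2/\omega_+(\rho)$. Applying Theorem 3.1 to $f+\lambda\ell$ and $\ell$, and then (3.5) with $2\lambda$, gives
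$$U_\lambda\le(\ell,f^*)+9\omega_+(\rho)$$
with probability at least $1-e^{-u}$. The limit thus adapts to the local modulus, although our constant is too large for practical use.

### 4.4 Other Linear Restrictions

It is not enough that each restriction involve only a few neighboring coordinates. Let $n=2m$, take unit weights, and require
$$x_1=x_3=\cdots=x_{2m-1},\qquad x_{2j}\le x_{2j-1}\quad(j=1,\dots,m).$$
Each restriction lies within three consecutive coordinates. At $f=0$ the modulus of $x_1$ is $\rho/\sqrt m$. The fitted value of $x_1$ minimizes
$$\sum_j(g_{2j-1}-t)^2+\sum_j(g_{2j}-t)_+^2.$$
For standard normal errors it converges to the positive root of $t=E(z_1-t)_+$, so it is inconsistent. Lee (1988) found a related failure for tree orders. What excludes such behavior in (2.1) is the total positivity of divided differences.

## APPENDIX

We replace $x_i$ by $\sqrt{w_i}\,x_i$, so that the inner product is the usual one. This multiplies the columns of $D$ by positive numbers and preserves locality. Row $j$ of $D$ vanishes outside $[j,j+k]$.

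For an interval of indices $Q=(p,q]$, let $D_Q$ be the submatrix with columns in $Q$ and rows $p<j\le q-k$. We call these the *inner rows* of $Q$. The *ends* of $Q$ are its first $k$ and last $k$ indices.

The proof studies a bilinear boundary term, the flux, for the difference of two solutions. A large flux can pass through an interval only if certain linear smoothers on that interval are nearly projections (Lemma A.3). In that case noise in the interval generates little flux (Lemmas A.4 and A.5).

Several ingredients are classical. The energy balance is modeled on Caccioppoli's argument for elliptic equations. For total positivity see Karlin (1968), and for determinantal averages of least squares solutions see Ben-Tal and Teboulle (1990). The choice of weights in Lemma A.5 is in the spirit of Lewis (1978).

We use the following result of Borcea, Brändén, and Liggett (2009, Proposition 3.5 and Theorem 4.19), stated in the coupling form given by Strassen's (1965) theorem.

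**Fact.** Let $B$ have full row rank, and let $B_A$ consist of the rows indexed by $A$. Let $\mu_c$ be the law on row sets of size $c$ that is proportional to $\det(B_AB_A^T)$. If $c'\le c$, then $A'\sim\mu_{c'}$ and $A\sim\mu_c$ can be coupled so that $A'\subset A$.

Call a subspace *nonnegative* (*positive*) if it has a basis matrix whose maximal minors are all nonnegative (positive).

**Lemma A.1.** The null space $N_A\subset\mathbb R^Q$ of any set $A$ of rows of $D_Q$ is nonnegative.

*Proof.* The matrix $D_Q$ is a product of $k$ bidiagonal matrices with negative diagonal and positive superdiagonal. Reversing the signs of alternate rows and columns makes each factor nonnegative, up to an overall sign. A nonnegative bidiagonal matrix has nonnegative minors. By the Cauchy–Binet formula, the minors on rows $A$ and columns $E$, multiplied by $(-1)^{\sum_{i\in E}i}$, therefore have a common weak sign. By Jacobi's complementary minor identity, these numbers are proportional to the maximal minors of a basis matrix of $N_A$. ∎

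**Lemma A.2.** Let $U_0\subset\cdots\subset U_{2k-1}$ be nonnegative subspaces of $\mathbb R^Q$ whose dimensions increase by one at each step. Every $s\in U_0$ can be written as $s=s'+s''$, with $s',s''\in U_{2k-1}$ and $s'_is''_i\ge0$ for all $i$, so that $s'$ vanishes at the last $k$ indices and $s''$ vanishes at the first $k$.

*Proof.* Suppose first that the subspaces are positive. Say that $v$ *conforms* to $s$ if each nonzero $v_i$ has the sign of $s_i$.

Let $s\in U_t$ with $t<2k-1$, and let $d=\dim U_t$. The vectors of $U_t$ that conform to $s$ form a pointed polyhedral cone, whose extreme rays have at least $d-1$ zeros. Positivity allows no more. Thus $s$ is a sum of conforming vectors of $U_t$ with exactly $d-1$ zeros each.

Let $s$ now be one such vector, with zero set $Z$. Its support has at least two points. The vectors of $U_{t+1}$ vanishing on $Z$ form a plane, with basis $s,v$. Let $e(i)$ be the number of elements of $Z$ exceeding $i$, and let $\Delta_t$ denote the maximal minors for $U_t$. For $i<j$ outside $Z$,
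$$s_i=c(-1)^{e(i)}\Delta_t(Z\cup\{i\}),\qquad s_iv_j-s_jv_i=c'(-1)^{e(i)+e(j)}\Delta_{t+1}(Z\cup\{i,j\}),$$
where $c$ and $c'$ are nonzero constants. Hence $v_i/s_i$ is strictly monotone on the support of $s$.

After replacing $v$ by a combination of $v$ and $s$, we may assume that this ratio decreases from $1$ to $0$. Then $v$ and $s-v$ belong to $U_{t+1}$ and conform to $s$. The first has more trailing zeros than $s$, and the second has more leading zeros.

Apply these two operations to every piece, for $t=0,\dots,2k-2$. The original vector becomes a sum of conforming vectors of $U_{2k-1}$, each having at least $2k-1$ leading and trailing zeros in total. Let $s'$ be the sum of those with at least $k$ trailing zeros, and let $s''$ be the sum of the others.

In general, use the matrix $G_\epsilon=(\epsilon^{(i-j)^2})$, $0<\epsilon<1$. It is a rescaled generalized Vandermonde matrix, so all its minors are positive. By the Cauchy–Binet formula the subspaces $G_\epsilon U_t$ are positive. Decompose $G_\epsilon s$ and let $\epsilon\to0$. The two parts are bounded because they conform to their sum, and a subsequential limit gives the result. ∎

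**Lemma A.3.** Let $\Lambda$ be a positive diagonal matrix, and put
$$B=\Lambda^{1/2}D_Q,\qquad S=(I+B^TB)^{-1},\qquad \tau=\operatorname{tr}(S-S^2).$$
Assume that $\tau\ge36k$. Let $b'$ be supported on the first $k$ indices of $Q$ and $b''$ on the last $k$. If $r=b'+b''+D_Q^TH$, then for every $x$,
$$|(b',x)|\le\sqrt2\Big(\|x\|^2+\|r\|^2+\sum_j\Lambda_j(D_Qx)_j^2+\sum_jH_j^2/\Lambda_j\Big). \tag{A.1}$$

*Proof.* Put $b=b'+b''$, and let $\Pi_A$ be the projection onto $N_A$. Suppose that $A'\subset A$ and $|A\setminus A'|\ge2k-1$. Deleting rows one at a time gives subspaces to which Lemmas A.1 and A.2 apply. For $s\in N_A$ we obtain $s'\in N_{A'}$ with $(b',s)=(b,s')$ and $\|s'\|\le\|s\|$. Hence $\|\Pi_Ab'\|\le\|\Pi_{A'}b\|$.

Let $F(c)$ and $G(c)$ be the means of $\|\Pi_Ab'\|^2$ and $\|\Pi_Ab\|^2$ under $\mu_c$. The Fact gives
$$F(c)\le G(c')\quad\text{whenever }c'\le c-2k+1. \tag{A.2}$$

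Write $S_t=(I+tB^TB)^{-1}$. Comparing coefficients of $\epsilon$ in $\det(I+tB^TB+\epsilon vv^T)$ shows that
$$\det(I+tB^TB)\,(v,S_tv)=\sum_At^{|A|}\det(B_AB_A^T)\,\|\Pi_Av\|^2. \tag{A.3}$$
Let $\theta_i$ be the eigenvalues of $B^TB$. Let $X_t$ be a sum of independent Bernoulli variables with means $t\theta_i/(1+t\theta_i)$. Then $\Pr(X_t=c)$ is proportional to $t^c\sum_{|A|=c}\det(B_AB_A^T)$, so
$$EF(X_1)=(b',Sb'),\qquad EG(X_{1/2})=(b,S_{1/2}b)\le2(b,Sb).$$
We also have
$$\operatorname{var}X_1=\tau,\qquad \operatorname{var}X_{1/2}\le2\tau,\qquad EX_1-EX_{1/2}=\sum_i\frac{\theta_i}{(1+\theta_i)(2+\theta_i)}\ge\frac\tau2.$$
Put $c_0=EX_1-\sqrt\tau-1$. Since $\tau\ge36k$, we have $\tau/2-(1+\sqrt2)\sqrt\tau\ge2k$. Cantelli's inequality therefore gives
$$\Pr(X_1\ge c_0+1)\ge\tfrac12,\qquad \Pr(X_{1/2}\le c_0-2k+1)\ge\tfrac12. \tag{A.4}$$
The second bound and (A.2) imply that $F(c)\le4(b,Sb)$ for $c\ge c_0$.

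Let $\beta_i$ be the coordinates of $b'$ in an orthonormal eigenbasis. Let $X^{(i)}$ be $X_1$ with its $i$th summand removed. Comparing coefficients of $t^c$ in (A.3) gives
$$\Pr(X_1=c)F(c)=\sum_i\frac{\beta_i^2}{1+\theta_i}\Pr(X^{(i)}=c).$$
Sum over $c\ge c_0$, and use $X^{(i)}\ge X_1-1$ and the first bound in (A.4). The result is
$$(b',Sb')\le8(b,Sb).$$

Finally, put $a^2=\|r\|^2+\sum H_j^2/\Lambda_j$. For every $s$,
$$(b,s)=(r,s)-(H,D_Qs)\le a\,(s,S^{-1}s)^{1/2}.$$
Taking $s=Sb$ gives $(b,Sb)\le a^2$. Thus $|(b',x)|\le\sqrt8\,a\,(x,S^{-1}x)^{1/2}$, which implies (A.1). ∎

**States and flux.** Fix the objects of Theorem 3.1, and let $\ell$ be supported in $[i_0,i_0+k]$, where $1\le i_0\le n$. Because $D$ is invertible, $x=P(f+z+\eta\ell)$ satisfies
$$x=f+z+\eta\ell+D^TH,\qquad -H_j\in\partial\phi_j(\nu_j),\qquad \nu=Dx.$$
We call $(z,\eta,x,\nu,H)$ a *state*.

The set $V$ begins with the coordinate vectors and is enlarged during the proof. At each stage, the current family consists of

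- the *shifted state*, with $z=0$ and $\eta=\lambda$;
- all states with $\eta=0$, $\max_{v\in V}|(v,z)|\le R$, and $(\ell,P(f+z))\ge(\ell,P(f+\lambda\ell))$.

The family is bounded. Enlarging $V$ shrinks it, so bounds already established remain valid.

From now on, $(z,\eta,x,\nu,H)$ denotes a *difference* of two states in the current family. Monotonicity of $\partial\phi_j$ and the definition of the family give
$$x-z=\eta\ell+D^TH,\qquad \nu_jH_j\le0,\qquad \eta(\ell,x)\le0,\qquad |(v,z)|\le2R\ \ (v\in V). \tag{A.5}$$

Regard $\ell$ as one more row, starting at $i_0$ and having multiplier $\eta$. Row $j$ of $D$ starts at $j$. For $0\le p\le n$, define the *flux* of a difference by
$$J(p)=\sum_{j\le p<i}H_jD_{ji}x_i+1\{i_0\le p\}\,\eta\sum_{i>p}\ell_ix_i.$$
Then $J(0)=J(n)=0$. For $Q=(p,q]$, (A.5) gives the balance
$$J(p)-J(q)=\sum_{i\in Q}x_i(x_i-z_i)+\sum_{j\in Q}|\nu_jH_j|+1\{i_0\in Q\}\,|\eta(\ell,x)|. \tag{A.6}$$

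Call $Q$ *admissible* if $q\le i_0$ or $p\ge i_0$. On such an interval,
$$x-z=D_Q^TH+b'+b''. \tag{A.7}$$
Here $b'$ comes from the rows starting at or before $p$ and is supported on the first $k$ indices. The vector $b''$ comes from the other rows that are not inner and is supported on the last $k$ indices. If $|Q|\ge k$, then $(b',x)=J(p)$.

In the next definition and the two lemmas that follow, vectors are restricted to $Q$ and sums over $j$ run over its inner rows.

Call $Q$ *$c$-tame* if for each difference there are $x^\circ$ and $H^\circ$, with $\nu^\circ=D_Qx^\circ$, such that

(i) $x^\circ$ vanishes on the ends of $Q$, and $\nu_j^\circ H_j^\circ\le0$ for all $j$;

(ii) $\zeta=z-x^\circ+D_Q^TH^\circ$ satisfies $\|\zeta\|^2\le c$;

(iii) $\sum_j(|\nu_j^\circ H_j'|+|H_j^\circ\nu_j'|)\le c$ whenever $\nu',H'$ come from any difference in the family.

The empty interval is $0$-tame. If one index is added at either end of a $c$-tame interval, the result is $(c+4R^2)$-tame. To see this, extend $x^\circ$ and $H^\circ$ by zero. A new inner row has $\nu_j^\circ=0$ by (i), and $\zeta$ acquires one coordinate of $z$.

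**Lemma A.4.** Let $Q=(p,q]$ be admissible and $c$-tame. For any difference put $\tilde x=x-x^\circ$. Then
$$\tfrac12\|\tilde x\|^2+\tfrac12\|\tilde x-\zeta\|^2+\sum_j|\nu_jH_j|+\sum_j|\nu_j^\circ H_j^\circ|\le J(p)-J(q)+\tfrac32c. \tag{A.8}$$

*Proof.* Put $\tilde\nu=\nu-\nu^\circ$ and $\tilde H=H-H^\circ$. By (A.7),
$$\tilde x-\zeta=D_Q^T\tilde H+b'+b''. \tag{A.9}$$
Take the inner product with $\tilde x$. By (i), (A.6), and (A.7),
$$(\tilde x,\tilde x-\zeta)-\sum_j\tilde\nu_j\tilde H_j=(b'+b'',x)\le J(p)-J(q).$$
Now use (ii), (iii), and the identities
$$2(\tilde x,\tilde x-\zeta)=\|\tilde x\|^2+\|\tilde x-\zeta\|^2-\|\zeta\|^2,$$
$$-\tilde\nu_j\tilde H_j=|\nu_jH_j|+|\nu_j^\circ H_j^\circ|+\nu_jH_j^\circ+\nu_j^\circ H_j.\qquad∎$$

**Lemma A.5.** Let $\gamma\ge10^{10}kR^2$, and suppose that $|J|\le1000\gamma$ at all indices and for all differences. Let $Q=(p,q]$ be admissible and $2\gamma$-tame. Suppose that some difference has
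$$J(p)<-996\gamma\quad\text{or}\quad J(q)>996\gamma. \tag{A.10}$$
Then $Q$ can be made $\gamma$-tame by adding at most $2n$ vectors to $V$.

*Proof.* By (A.8), every difference has $\sum_j|\nu_jH_j|\le2003\gamma$. Two differences involve at most four states. At row $j$ these lie on one monotone graph, so a single pair among them has both the largest $|\nu_j|$ and the largest $|H_j|$. There are at most six pairs. Hence any two differences satisfy
$$\sum_j|\nu_j'H_j''|\le12018\gamma. \tag{A.11}$$

Fix a difference satisfying (A.10). It has $J(p)-J(q)\le4\gamma$, so the left side of (A.8) is at most $7\gamma$. Also $J(p)\ge J(q)-3\gamma$ by (A.8), so in both cases
$$|J(p)|\ge993\gamma. \tag{A.12}$$

Let $\mathcal M$ and $\mathcal H$ be the closed convex hulls of the vectors $(|\nu_j'|)$ and $(|H_j'|)$, taken over all differences. Both are compact. For the fixed difference and a small $\epsilon>0$, put
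$$m_j^*=|\nu_j|+|\nu_j^\circ|+\epsilon,\qquad h_j^*=|H_j|+|H_j^\circ|+\epsilon,$$
and let
$$\mathcal Y=(m^*+\mathcal M/100)\times(h^*+\mathcal H/100).$$
By (iii) and (A.11), if $\epsilon$ is small enough then every $(m,h)\in\mathcal Y$ satisfies
$$\sum_jm_jh_j\le\Big(9+\frac{2\cdot12018+4}{100}+\frac{12018}{10^4}\Big)\gamma+O(\epsilon)\le260\gamma. \tag{A.13}$$

For $(m,h)\in\mathcal Y$, set $\Lambda_j=h_j/m_j$ and define $B,S,\tau$ as in Lemma A.3. We claim that
$$\tau<36k\quad\text{throughout }\mathcal Y. \tag{A.14}$$
Suppose not. Then $|Q|>2k$, since $\tau\le|Q|/4$, and so $J(p)=(b',x)=(b',\tilde x)$. Because $|\tilde\nu_j|\le m_j$ and $|\tilde H_j|\le h_j$, both $\Lambda_j\tilde\nu_j^2$ and $\tilde H_j^2/\Lambda_j$ are at most $m_jh_j$. Applying (A.1) to (A.9) gives
$$|J(p)|\le\sqrt2\,(14+520)\gamma<993\gamma,$$
contrary to (A.12).

Let $B_j$ be row $j$ of $B$, and put $\tau_j=\|SB_j^T\|^2$, so that $\sum_j\tau_j=\tau$. The map
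$$T(m,h)=\Big(\big(\sqrt{\tau_j\Lambda_j}\big)_j,\ \big(\sqrt{\tau_j/\Lambda_j}\big)_j\Big)$$
is continuous on $\mathcal Y$. By Brouwer's theorem, some $\xi=(m,h)\in\mathcal Y$ is the projection of $\xi+T(\xi)$ onto $\mathcal Y$. Thus $(T(\xi),\xi')\le(T(\xi),\xi)$ for all $\xi'\in\mathcal Y$.

Fix this $\xi$. For any difference, take $\xi'=(m^*+|\nu'|/100,\ h^*+|H'|/100)$. The Cauchy–Schwarz inequality, (A.13), and (A.14) give
$$\sum_j\Big(\sqrt{\tau_j\Lambda_j}\,|\nu_j'|+\sqrt{\tau_j/\Lambda_j}\,|H_j'|\Big)\le200\sum_j\sqrt{\tau_jm_jh_j}\le2\cdot10^4\sqrt{k\gamma}. \tag{A.15}$$

We now choose new vectors $x^\circ$ and $H^\circ$. Let $\Pi$ be the projection onto the span of the columns of $S$ indexed by the ends of $Q$. Its rank is at most $2k$. For each difference put
$$x^\circ=S(I-\Pi)z,\qquad H^\circ=-\Lambda D_Qx^\circ.$$
Then (i) holds, $\zeta=\Pi z$, and
$$\sqrt{\Lambda_j}\,\nu_j^\circ=(v_j,z),\qquad\text{where } v_j=(I-\Pi)SB_j^T,\quad \|v_j\|\le\sqrt{\tau_j}.$$

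Add to $V$ an orthonormal basis of the range of $\Pi$ and the normalizations of the nonzero $v_j$, all extended by zero outside $Q$. These are at most $2n$ vectors. Every difference in the reduced family satisfies
$$\|\zeta\|^2\le8kR^2\le\gamma,\qquad |\nu_j^\circ|\le2R\sqrt{\tau_j/\Lambda_j},\qquad |H_j^\circ|\le2R\sqrt{\tau_j\Lambda_j}.$$
By (A.15), the sum in (iii) is at most $4\cdot10^4R\sqrt{k\gamma}\le\gamma$. ∎

**Proof of Theorem 3.1.** Initially, $x_i(x_i-z_i)\ge-z_i^2/4\ge-R^2$ for every difference. Applying (A.6) to $(0,p]$ and to $(p,n]$ gives $|J(p)|\le nR^2$.

Suppose that $|J|\le1000\gamma$ everywhere, with $\gamma\ge10^{10}kR^2$. We show that at most $4n^3$ further vectors improve this bound to $998\gamma$.

Fix $0<a<n$. Put $e=n$ if $a\ge i_0$, and $e=i_0$ otherwise. Consider in turn the admissible intervals $(a,q]$, for $q=a+1,\dots,e$. Before each step, stop if all current differences have $J(a)\ge-996\gamma$. Otherwise (A.10) holds. The preceding interval is $\gamma$-tame, so the new one is $2\gamma$-tame, and Lemma A.5 makes it $\gamma$-tame. If we reach $e$, Lemma A.4 applies to $(a,e]$. In either case, every remaining difference satisfies
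$$J(a)\ge\min\{-996\gamma,\ J(e)-\tfrac32\gamma\}.$$

Do this for every $a$. Since $J(n)=0$, we obtain $J(a)\ge-996\gamma$ for $a\ge i_0$. Using this at $i_0$ gives $J(a)\ge-998\gamma$ for $a<i_0$.

For the upper bound, put $e=0$ if $a\le i_0$, and $e=i_0$ otherwise. Use the admissible intervals $(p,a]$, for $p=a-1,\dots,e$, and the second alternative in (A.10). The same procedure gives
$$J(a)\le\max\{996\gamma,\ J(e)+\tfrac32\gamma\}.$$
Since $J(0)=0$, it follows that $J(a)\le998\gamma$ for all $a$. In all there were at most $2n$ passes, each of at most $n$ steps, and each step added at most $2n$ vectors.

Start with $1000\gamma=nR^2$, and repeat this improvement as long as $\gamma\ge10^{10}kR^2$. At most $500\log n+1$ repetitions are needed. At the end,
$$|J|\le10^{13}kR^2,\qquad |V|\le n+4n^3(500\log n+1)\le2000n^4.$$

Now let $z$ satisfy $\max_{v\in V}|(v,z)|\le R$, and put $x=P(f+z)-P(f+\lambda\ell)$. If $(\ell,x)<0$, then (3.1) holds. Otherwise the state determined by $z$ belongs to the final family, and its difference from the shifted state has $\eta=-\lambda$. Applying (A.6) to $(i_0-1,i_0]$ gives
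$$\lambda(\ell,x)\le2\cdot10^{13}kR^2+R^2/4\le C_0kR^2.\qquad∎$$
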